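# Sharp Gain Limits for Backstepping Mean-Field Density Control under Isotropic Position Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how large the density gain $\alpha$ can be in the backstepping density control of Zheng, Han and Lin. For first-order systems every $\alpha>0$ is admissible. For strict-feedback systems with constant isotropic position noise of diffusivity $\sigma$, we find a limit on $\alpha/\sigma$ that no tracking gain can raise. With two stages and $\alpha>2\sigma$, the nonlinear mean-field closed loop has no regular solution, on any time interval, for generic smooth initial densities. Regularity here means a fixed finite number of derivatives and light velocity tails. With $r$ stages the limit is $2$ for even $r$ and $1+\sec\frac{\pi}{2r-1}\le\sqrt5$ for odd $r$. Heterogeneity can raise it exponentially: over well-mixed populations with two to $R$ stages, its supremum is exactly $2^R-R$. For mixed lengths or more than three stages, nonexistence is proved outside a finite set of gains. The matching existence theorem holds for short times on the torus, with noise in the position only. In that setting we also prove local exponential stability of the uniform target, using small tracking gains when $\alpha\ge2\sigma$, and we show that reversing the sign of the Itô correction removes the limit.

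## I. Introduction

Density feedback steers a large population by letting each member react to the local density. In this work we study which gains such a feedback can use when the members have higher-order dynamics.

For first-order systems, a suitable velocity field turns the density error into a solution of the heat equation, with any prescribed diffusivity $\alpha$ [2]. Later work treats nonholonomic agents [3], limitations of controllers that use no density derivatives [4], and well-posedness of first-order tracking loops [5]. Heterogeneity has been handled as a perturbation to be dominated by feedback; see the survey [6].

The closest work is that of Zheng, Han and Lin [1]. They use the velocity field of [2] as a virtual control and make each system track it by stochastic backstepping [7]. Their design permits chains of different lengths. For two stages they give an input-to-state estimate with no restriction on $\alpha$. That estimate presupposes a solution of the closed loop. To our knowledge, its existence has not been studied.

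We show that existence depends on the ratio $\rho=\alpha/\sigma$. The reason is that the same noise drives a system's position and its tracking error. Consider two stages with tracking gain $k$. In the linear approximation, a steady command of spatial frequency $\xi$ produces a local mean velocity equal to the command times
$$\frac{k-\sigma|\xi|^2}{k+\sigma|\xi|^2}.$$
Fine-scale commands are therefore executed with the wrong sign. If they are strong enough, they overcome diffusion.

Our contributions, all for constant isotropic position noise, are as follows.

1. We associate a polynomial $\chi_\rho$ with the population. If it has a root with positive real part, and $\rho$ avoids a finite set, generic smooth well-mixed data admit no regular solution. This holds for every bounded domain, smooth positive target and choice of tracking gains (Theorem 1).
2. On the torus with position noise only, we prove short-time existence for all smooth positive well-mixed data when $\chi_\rho$ is Hurwitz. With suitable tracking gains, the uniform target is locally exponentially stable. A change of one sign in the law gives both conclusions for every $\rho$ (Theorems 2 and 3).
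3. We compute the largest Hurwitz ratio. It never exceeds $\sqrt5$ for a single length, but it approaches $2^R-R$ for suitable mixtures (Theorem 4).

Proving nonexistence by forcing extra regularity on the data goes back to Hadamard; see Métivier [8] for nonlinear first-order systems. Here the argument must pass through an infinite hierarchy of velocity moments.

Section II introduces the function spaces, and Section III formulates the problem. Section IV contains the main results. Section V gives an example.

## II. Preliminaries

### A. Notations

The derivative $\partial_t^\nu\partial_x^\beta$ has *order* $2\nu+|\beta|$. We write $H=\partial_t-\sigma\Delta$ and $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. A polynomial is *Hurwitz* if all its roots have negative real part, and *unstable* if some root has positive real part. A set is *meagre* if it is a countable union of nowhere dense sets. A property is *generic* if it holds outside a meagre set.

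### B. Function spaces

We use weighted suprema of Fourier coefficients, as in [9]. For $m\in\mathbb Z$ and a time interval $I$ starting at $0$, put
$$|f|_m=\sup_{\xi\in2\pi\mathbb Z^n}(1+|\xi|)^{n+2+m}|\hat f(\xi)|,\qquad 
\|f\|_m=\max_{0\le2\nu\le\max(m,0)}\ \sup_{t\in I}e^{\eta t}|\partial_t^\nu f(t)|_{m-2\nu}.$$
Let $X^m$ be the Banach space of $f$ with finite norm whose Fourier coefficients have these time derivatives continuous. We take $\eta=0$ except in Lemma 3(b) and Theorem 3, where $0<\eta\le\sigma$.

Set $m_0=-n-2$. Finite measures have finite norm $|\cdot|_{m_0}$, and $C^{-1}\|f\|_{C^1}\le|f|_0\le C\|f\|_{C^{n+2}}$. The following estimates have constants independent of $I$.

**(P1)** For $m\ge m_0-1$, we have $\|cf\|_m\le C\|c\|_{\max(m,0)}\|f\|_m$. For $m\ge1$,
$$\|cf\|_m\le C\|c\|_0\|f\|_m+C\|c\|_m\|f\|_{m-1}.$$

For $m\le0$ this follows from
$$\sum_\zeta(1+|\xi-\zeta|)^{-n-2}(1+|\zeta|)^{-j}\le C(1+|\xi|)^{-j},\qquad -1\le j\le n+2.$$
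For $m\ge1$, the norm is equivalent to the largest $X^0$ norm of a derivative of order at most $m$, so Leibniz's rule applies. Similarly, when $\eta=0$, if $p\in X^m$ and $1/p$ is bounded in $C^{n+2}$, then $1/p\in X^m$.

**(P2)** $\|f\|_{m+1}\le C(|f(0)|_{m+1}+\|Hf\|_{m-1}+\|f\|_m)$. The last term can be dropped if $f$ has zero mean.

This is Duhamel's formula for each $\xi\ne0$. Time derivatives are read from the equation.

**(P3)** Let $I=[0,T]$ and let $m\ge1$ be odd. If $\partial_t^\nu f(0)=0$ for $2\nu\le m$, then $\|f\|_m\le\sqrt T\,\|f\|_{m+1}$.

Indeed, each weighted coefficient is at most $\min\{(1+|\xi|)^{-1},T(1+|\xi|)\}\|f\|_{m+1}$.

## III. Problem formulation

Let $\Omega$ be $\mathbb T^n$ or a bounded domain in $\mathbb R^n$. The population has finitely many types $i$, with fractions $w_i>0$ summing to one and lengths $r_i\ge2$. Put $R=\max r_i$. We omit $i$ when discussing one type. A representative system obeys
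$$dx=v_1dt+g_1dW,\qquad dv_l=v_{l+1}dt+g_{l+1}(x,v_1,\dots,v_l)dW,\quad 1\le l<r, \tag{1}$$
where $v_r=u$ is the input. Write $v=(v_1,\dots,v_{r-1})$.

The matrix $g_1$ is constant, with $g_1g_1^T=2\sigma I$ and the same $\sigma>0$ for all types. The other $g_l$ are smooth and bounded together with their derivatives. If they vanish, we say there is *position noise only*. The state is a continuous semimartingale, and reflection terms acting on $\partial\Omega$ may be added to (1).

Let $p_i$ be the density of $x$ for type $i$, and let $p=\sum w_ip_i$. For a smooth positive target $p_*$, the *backstepping law* is
$$a_1=-\frac{\alpha\nabla(p-p_*)-\sigma\nabla p}{p},\qquad a_{l+1}=La_l-(k_l+\Phi_l)(v_l-a_l),\qquad u=a_r. \tag{2}$$
Here $L$ is the Itô generator of (1), including $\partial_t$, and $k_l>0$ are the tracking gains. The nonlinear damping $\Phi_l$ is any polynomial without constant term in $p-p_*$, $p\nabla(p-p_*)$ and the noise coefficients of the errors $v_j-a_j$, $j\le l$. Gains and damping may depend on the type.

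For $r=2$ and
$$\Phi_1=\frac{|p\nabla(p-p_*)|^4}{4\epsilon_1^4}+\frac{3\,|g_2-\partial_xa_1\,g_1|_F^4}{4\epsilon_2^2},$$
this is the law in the main theorem of [1], with constant $\epsilon_1,\epsilon_2$.

The *reversed law* uses $L-2\sigma\Delta_x$ in place of $L$ in (2). For $r=2$ it replaces the Itô correction $G$ of [1] by $-G$. We write $K=\partial_t+\varsigma\sigma\Delta$, with $\varsigma=1$ for the backstepping law and $\varsigma=-1$ for the reversed law.

Initially $x(0)$ has density $p_{0,i}$ and $v(0)=V_i(x(0),\omega)$, where $x(0)$, $\omega$ and $W$ are independent. The function $V_i$ and each of its $x$-derivatives are bounded uniformly in $\omega$. Starting at rest is one example. The data are *well mixed* if $p_{0,i}=p_0$ for all $i$.

**Definition 1.** Put $m_1=2R+n+2$. A closed-loop solution on $[0,T]$ is *regular* in a ball $B\Subset\Omega$ if, for some integer $\Lambda\ge1/T$:

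- $1/p$ and the derivatives of $p$ of order at most $m_1$ are continuous and bounded by $\Lambda$ on $B\times[0,T]$;
- $\mathrm E[\exp(|v(t)|^{1/\Lambda});\,x(t)\in B]\le\Lambda$ for all $t\le T$ and all types.

**Remark 1.** The tail condition is mild. Suppose the first condition holds on all of $\Omega$ and reflection acts only on $x$. For $r=2$ we then have $|u|\le C(1+|v|)$, so $v$ has Gaussian tails. With position noise only, $v$ is bounded for a short time.

**Problem 1 (Admissible gains).** Determine the ratios $\rho=\alpha/\sigma$ for which every smooth positive $p_0$ gives a regular solution.

The answer is governed by
$$\chi_\rho(z)=(z+1)^R+\gamma\,b(z),\qquad \gamma=\rho-1,\qquad b(z)=\sum_iw_i(z-1)^{r_i-1}(z+1)^{R-r_i}. \tag{3}$$

## IV. Gain limits of backstepping density control

### A. The equation for the densities

A *coefficient of order $j$* is a polynomial in $1/p$ and the derivatives of $p$ of order at most $j$. A function has *level $l$* if it is a smooth function of $(x,v_1,\dots,v_l)$ whose derivatives grow at most polynomially in $v$.

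**Lemma 1.** For both laws,
$$a_l=\frac{\sigma-\alpha}{p}K^{l-1}\nabla p+\sum c\,\psi,$$
where the sum is finite, each $c$ is a coefficient of order $2l-2$, and each $\psi$ has level $l-1$.

*Proof.* This is clear for $l=1$. The operator in (2) is $K$ plus terms with no time derivative and at most one $x$-derivative. Applied to $a_l$, it gives $(\sigma-\alpha)p^{-1}K^l\nabla p$ plus terms of order $2l$ and level $l$. The noise coefficients of $v_j-a_j$, $j\le l$, involve only first derivatives of $a_j$ in $(x,v)$. Hence the damping term also has order $2l$ and level $l$. ∎

Define the moment $M[\psi](dx,t)=\mathrm E[\psi(x(t),v(t));\,x(t)\in dx]$, so that $M[1]=p_i$. Itô's formula for $\phi(x)\psi(x,v)$, with $\phi\in C_c^\infty(\Omega)$, gives
$$HM[\psi]=M[L\psi]-\nabla\cdot M[v_1\psi+\Gamma\psi]. \tag{4}$$
Here $\Gamma\psi\,dt$ is the covariation of $x$ and $\psi$, and $\Gamma\psi$ has the same level as $\psi$. Put $\Pi_j=M[v_jv_1^T+g_{j+1}g_1^T]$, a moment of level $j$. Taking $\psi=1,v_1,\dots,v_l$ in turn yields
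$$H^{l+1}p_i=-\nabla\cdot M[v_{l+1}]+\sum_{j=1}^lH^{l-j}\,\nabla^2\!:\!\Pi_j,\qquad0\le l<r. \tag{5}$$
These identities are exact. In particular, they do not require systems at the same position to have the same velocity.

In the next lemma the law is computed from a given function $p$, which need not be the true density. We write $f\in X^m_{\rm loc}$ if, for every $\phi\in C_c^\infty(B)$, we have $\phi f\in X^m$ on some interval $[0,T']$. Here $B$ is a small ball, viewed inside $\mathbb T^n$.

**Lemma 2.** Let $m\ge2R$, $p,1/p\in X^m$ and $|p_{0,i}|_m<\infty$. Suppose all moments of $v$ are bounded on $[0,T]$. Then:

(a) $p_i\in X^m$, and moments of level $l$ lie in $X^{m-2l+1}$ for $1\le l<r$.

(b) There is $F_i\in X^{m+1-2r}$ such that
$$H^rp_i-(\alpha-\sigma)\Delta K^{r-1}p=\theta_i\Delta K^{r-1}p+F_i,\qquad\theta_i=(\alpha-\sigma)\Big(\frac{p_i}p-1\Big). \tag{6}$$

(c) For $l<r$, $H^lp_i(0)$ depends only on the initial data, and $|H^lp_i(0)|_{m-l}<\infty$.

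All bounds depend only on the assumed bounds and the fixed parameters. The lemma also holds locally, with moments of $v$ assumed bounded only on $\{x\in B\}$.

*Proof.* Every moment lies in $X^{m_0}$, and its initial value is $p_{0,i}$ times a smooth function.

Suppose all moments of level $r-1$ lie in $X^j$, with $m_0-1\le j\le m-2r+2$. By Lemma 1, $M[L\psi]$ is a finite sum of such moments times coefficients in $X^{m-2r+1}$. By (P1), the right side of (4) lies in $X^{j-1}$. Then (P2) gives $M[\psi]\in X^{j+1}$. Induction reaches $X^{m-2r+3}$.

For $l<r-1$, $L\psi$ has level $l+1$. If moments of that level lie in $X^{m-2l-1}$, two more applications of (P2) put moments of level $l$ in $X^{m-2l+1}$. Finally, $Hp_i=-\nabla\cdot M[v_1]\in X^{m-2}$. This proves (a). Each bound uses only finitely many moments.

Take $l=r-1$ in (5). By (a), the terms containing $\Pi_j$ lie in $X^{m+1-2r}$. Lemma 1 gives
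$$M[u]-(\sigma-\alpha)\frac{p_i}pK^{r-1}\nabla p\in X^{m+2-2r}.$$
Taking the divergence proves (b).

For $l<r$, iterating (4) expresses $H^lp_i$ through spatial derivatives of order at most $l$ of moments of level $l$. The input does not appear. This proves (c).

For the local version, use nested cutoffs. Their commutators with $H$ have order one, so they lie in $X^{j-1}$ in the inductive step. ∎

### B. The linear system

Consider on $\mathbb T^n$ the system
$$HQ_i(H)q_i-(\alpha-\sigma)\Delta Q_i(K)q=F_i,\qquad q=\sum_jw_jq_j. \tag{7}$$
The *principal* system has $Q_i(z)=z^{r_i-1}$. The *full* system has $Q_i(z)=\prod_{l<r_i}(z+k_l^i)$. For $m\ge2R$ we seek the estimate
$$\sum_i\|q_i\|_m\le C\sum_i\Big(\|F_i\|_{m-2r_i}+\sum_{0\le l<r_i}|H^lq_i(0)|_{m-2l}\Big). \tag{8}$$
For the full system we use the following condition.

**(S)** One of three cases holds: the law is reversed; or $\rho<2$; or $\chi_\rho$ is Hurwitz and all $k_l^i\le k_*$.

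Here $k_*>0$ is chosen in the next proof. It depends only on $\sigma$, $\rho$, the fractions and the lengths.

**Lemma 3.**

(a) Suppose $\chi_\rho$ is Hurwitz or the law is reversed. Then the principal system is uniquely solvable on $[0,T]$, and (8) holds uniformly for $T\le1$.

(b) Under (S), the same holds for the full system on $[0,\infty)$, for data and $F_i$ of zero mean and all small $\eta>0$.

(c) There is a finite set $\mathcal E$, depending only on the fractions and lengths, with the following property. Let $\varsigma=1$, let $\chi_\rho$ be unstable and let $\rho\notin\mathcal E$. Suppose $q_i\in X^m$ solve the principal system, have zero mean, vanish near $t=T$, and share the same initial value. Then (8) holds **without the terms $l=0$**, with $C$ independent of $T$.

If all lengths are equal, $\mathcal E\cap(1,\infty)$ contains only values for which $\chi_\rho$ has an imaginary root.

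*Proof.* The zero mode in (a) satisfies $\partial_t^{r_i}\hat q_i=\hat F_i$ and is immediate. For $\xi\ne0$, put $s=\sigma|\xi|^2$, $y_i(\tau)=\hat q_i(\xi,\tau/s)$ and $Q_i^s(z)=s^{1-r_i}Q_i(sz)$. With $y=\sum w_iy_i$, (7) becomes
$$(\partial+1)Q_i^s(\partial+1)y_i+\gamma Q_i^s(\partial-\varsigma)y=f_i,\qquad f_i(\tau)=s^{-r_i}\hat F_i(\xi,\tau/s). \tag{9}$$

Let $Y=(y_i^{(\nu)})_{i,\,\nu<r_i}$. For $\nu\ge r_i$, differentiating (9) expresses $y_i^{(\nu)}$ through $f_i^{(\nu-r_i)}$ and lower derivatives of the $y_j$. By induction, $y_i^{(\nu)}$ is a linear combination of $Y$ and the $f_j^{(\nu')}$ with $\nu'\le\nu-r_j$. In particular,
$$Y'=AY+\tilde f,$$
with coefficients polynomial in $\gamma$ and $k_l^i/s$.

Every $Y(0)$ gives a unique solution of (9). To obtain it, differentiate each equation up to order $R$ and use the preceding formulas for the missing initial values.

After multiplication by $(1+|\xi|)^{n+2+m}$, the quantities $y_i^{(\nu)}$, $f_i^{(\nu)}$ and $Y(0)$ correspond to the three kinds of terms in (8). All required derivatives of $f_i$ are available because $m\ge2R$. It therefore suffices to bound $Y$.

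A number $z$ with $\operatorname{Re}z\ge0$ is an eigenvalue of $A$ exactly when the homogeneous system has a nonzero solution proportional to $e^{z\tau}$. This means
$$1+\frac\gamma{z+1}\sum_iw_i\frac{Q_i^s(z-\varsigma)}{Q_i^s(z+1)}=0. \tag{10}$$
For $\varsigma=-1$, the only root is $z=-\rho$. For $|\gamma|<1$, there is no root with $\operatorname{Re}z\ge0$, since each quotient has modulus at most one there. For the principal system with $\varsigma=1$, (10) is $\chi_\rho(z)=0$.

If $\chi_\rho$ is Hurwitz, $A$ thus remains stable when all $k_l^i\le k_*$ for a small $k_*$, because $s\ge4\pi^2\sigma$. In (a) and (b), $A$ now ranges over a compact set of stable matrices. Hence $\|e^{\tau A}\|\le Ce^{-c\tau}$ uniformly in $\xi$, and variation of constants proves both parts.

For (c), let $Y_*$ correspond to the data $y_i(0)=1$ and $(\partial+1)^ly_i(0)=0$ for $1\le l<r_i$. Consider the homogeneous solution starting at $Y_*$. Applying $w_i(\partial+1)^{R-r_i}$ to (9) and summing gives $\chi_\rho(\partial)y=0$. The Laplace transform of $y$ is therefore $\mu/\chi_\rho$, where $\mu$ is polynomial in $(z,\gamma)$ and monic of degree $R-1$ in $z$.

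Let $\mathcal E$ be the set of $\rho$ for which $\chi_\rho$ has an imaginary root or shares a root with $\mu$. Both possibilities occur only finitely often:

- At an imaginary root, $(z+1)^R/b(z)=-\gamma$ is real. This rational function is asymptotic to $z$, so it is real at only finitely many imaginary points.
- Since $b(-1)\ne0$, the polynomial $(z+1)^R+\gamma b(z)$ is irreducible in $\mathbb C[z,\gamma]$. By degree it does not divide $\mu$. The two therefore have finitely many common zeros.

If all lengths equal $r$, the first $r$ initial derivatives of $y-e^{-\tau}$, starting with its value, vanish. This gives $\mu=(\chi_\rho(z)-\chi_\rho(-1))/(z+1)$. Since $\chi_\rho(-1)=\gamma(-2)^{r-1}$, there is then no common root for $\rho>1$.

Now let $\chi_\rho$ be unstable and $\rho\notin\mathcal E$. Then $A$ has no imaginary eigenvalue. Let $P_+$ be its unstable spectral projection. We have $P_+Y_*\ne0$, because $\mu/\chi_\rho$ has a pole in the right half-plane.

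For a solution as in (c), extend $Y$ by zero. Then
$$P_+Y(\tau)=-\int_\tau^\infty e^{(\tau-\tau')A}P_+\tilde f(\tau')\,d\tau',$$
so $|P_+Y|\le C\sup|\tilde f|$. The common initial value gives $Y(0)=y(0)Y_*+Y_1$, where $Y_1$ depends only on the data with $l\ge1$. Applying $P_+$ yields
$$|y(0)|\le C(|Y_1|+\sup|\tilde f|).$$
The stable component is then bounded by integrating forward. ∎

### C. Nonexistence above the limit

Part (c) bounds the initial density itself. Since $F_i$ in (6) has one derivative to spare, this bound can be iterated. Let $\mathcal D$ be the Baire space of strictly positive probability densities in $C^\infty(\bar\Omega)$.

**Theorem 1.** Consider the backstepping law with well-mixed data. Fix the target, the gains, the damping, the noise coefficients and the functions $V_i$. Suppose $\chi_\rho$ is unstable and $\rho\notin\mathcal E$.

(a) If a solution is regular in $B$, then $p_0\in C^\infty(B)$.

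(b) The set of $p_0\in\mathcal D$ admitting a solution that is regular in some ball, for some $T>0$, is meagre.

For two-stage systems these conclusions hold for every $\alpha>2\sigma$.

*Proof.* We may take $B$ small. Definition 1 gives $p,1/p\in X^{2R}_{\rm loc}$ and bounds all moments of $v$ on $\{x\in B\}$. We show that $p\in X^m_{\rm loc}$ implies $p\in X^{m+1}_{\rm loc}$ for every $m\ge2R$.

Since $p_{0,i}=p(0)$, Lemma 2 applies locally. Choose $\phi,\phi_1\in C_c^\infty(B)$ with $\phi_1=1$ near the support of $\phi$. We have $\phi_1\theta_i\in X^2$ and $\theta_i(0)=0$. Hence $\|\phi_1\theta_i\|_0\le CT'$ on $[0,T']$.

Let $\vartheta(t)$ be smooth, equal to one near $0$ and zero near $T'$. Put $q_i=\phi\vartheta p_i$. Multiplying (6) by $\phi\vartheta$ gives
$$H^{r_i}q_i-(\alpha-\sigma)\Delta K^{r_i-1}q=\phi_1\theta_i\Delta K^{r_i-1}q+\tilde F_i. \tag{11}$$
The commutators have order at most $2r_i-1$, so $\tilde F_i\in X^{m+1-2r_i}$. For $1\le l<r_i$ we also have $|H^lq_i(0)|_{m+1-2l}<\infty$. This follows from Lemma 2(c), the inequality $m-l\ge m+1-2l$, and the fact that $[H^l,\phi]$ has order $2l-1$.

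Apply a spatial difference quotient $\partial^h$ to (11). The functions $\partial^hq_i$ meet the hypotheses of Lemma 3(c). That lemma and (P1) give
$$\sum_i\|\partial^hq_i\|_m\le C_0T'\sum_i\|\partial^hq_i\|_m+C_1.$$
Here $C_0$ is independent of $T'$ and $h$, and $C_1$ is independent of $h$. Choose $T'\le1/(2C_0)$ and let $h\to0$. We obtain $\nabla q_i\in X^m$.

Apart from $\partial_t^{r_i}q_i$ and $\tilde F_i$, every term of (11) contains a spatial derivative of some $q_j$. Thus $\partial_t^{r_i}q_i\in X^{m+1-2r_i}$ as well, and $q_i\in X^{m+1}$. This completes the induction.

All bounds and time intervals were determined by $\Lambda$, the cutoffs, $m$ and the fixed parameters. Consequently,
$$\|p_0\|_{C^j(B')}\le C(\Lambda,B,B',j)\qquad\text{for all }j\text{ and }B'\Subset B. \tag{12}$$
This proves (a).

For fixed $\Lambda,B,B'$, the densities satisfying (12) form a closed subset of $\mathcal D$. It has empty interior: a neighborhood restricts only finitely many derivatives, while a small, rapidly oscillating perturbation can make a higher derivative arbitrarily large. Taking the union over integers $\Lambda$ and rational balls proves (b).

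For two stages, $\chi_\rho(z)=z^2+(1+\rho)z+2-\rho$. When $\rho>2$ its roots are real and of opposite signs, so $\rho\notin\mathcal E$. ∎

**Remark 2.** The proof uses the law only through Lemma 1. Adding further terms $c\psi$ with coefficients of order at most $2r-2$ therefore cannot help. The obstruction comes from the leading part of $La_l$, which backstepping introduces to cancel the drift of each individual tracking error.

### D. Existence and stability below the limit

**Theorem 2.** Let $\Omega=\mathbb T^n$, with position noise only. Suppose $\chi_\rho$ is Hurwitz or the law is reversed. For all $p_*,p_0\in\mathcal D$, all well-mixed data with density $p_0$, and all tracking gains and damping, there is a solution on some interval $[0,T]$ that is regular in every ball.

*Proof.* Fix an odd $m\ge m_1$. We regard $p$ as an input, and write $p_{\rm out}=\sum w_ip_i$ for the resulting density.

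*Initial derivatives.* By (4) and induction on $\nu$, the $\nu$-th time derivative at $0$ of a moment of level $l$ depends on $p$ only through $\partial_t^jp(0)$ with $j\le\nu+l-1$. At the top level this uses the fact that $u$ contains at most $r-1$ time derivatives of $p$. In particular, $\partial_t^\nu p_i(0)$ depends only on those with $j<\nu$.

The requirements $\partial_t^\nu p(0)=\partial_t^\nu p_{\rm out}(0)$, for $2\nu\le m$, therefore determine these derivatives recursively as smooth functions. Let $\bar p$ be their Taylor polynomial in $t$. Let $\mathcal B$ be the set of $p\in X^m$ with the same initial derivatives and $\|p-\bar p\|_m\le1$.

*Dependence on the input.* For small $T$, all $p\in\mathcal B$ are uniformly positive. The input $u$ is polynomial in $v$, with coefficients bounded in $C^1$. The equations for $v$ have no noise. Hence (1) has a unique solution, with $|v|\le C$ on $[0,T]$ for small $T$.

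Take $p,p'\in\mathcal B$ and put $D=\|p-p'\|_m$. Drive the two systems with the same data and noise. Gronwall's inequality gives $|x-x'|+|v-v'|\le CD$. Corresponding moments thus differ by at most $CD$ in $X^{m_0-1}$. Subtracting the two copies of (4) and repeating the induction of Lemma 2 gives
$$\|p_i-p_i'\|_m+\|\theta_i-\theta_i'\|_m+\|F_i-F_i'\|_{m+1-2r}\le CD. \tag{13}$$

*The fixed point.* Let $N_i(p)$ be the right side of (6). Solve the principal system with right sides $N_i(p)$ and data $H^lp_i(0)$, and put $\mathcal Tp=q$. By Lemma 2(c), these data do not depend on $p$. Comparison with (6) gives
$$H^r(q_i-p_i)=(\alpha-\sigma)\Delta K^{r-1}(q-p), \tag{14}$$
with zero initial data. Now $q-p=\sum w_i(q_i-p_i)+(p_{\rm out}-p)$. Induction on the number of time derivatives in (14) shows that $q$ has the prescribed initial derivatives.

The inputs $p,p'$ share their initial derivatives for $2\nu\le m$, and so do $p_i,p_i'$. By (6), $F_i,F_i'$ share theirs for $2\nu\le m-2r$. Since $m-2r$ and $m-2$ are odd, (P3) and (13) give
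$$\|F_i-F_i'\|_{m-2r}+\|\theta_i-\theta_i'\|_{m-2r}+\|\nabla(p-p')\|_{m-2}\le C\sqrt T\,D.$$
Also $\|\theta_i\|_0\le CT$. By (P1),
$$\|\theta_i\Delta K^{r-1}(p-p')\|_{m-2r}\le CTD+C\|\nabla(p-p')\|_{m-2}.$$
Lemma 3(a) now yields $\|\mathcal Tp-\mathcal Tp'\|_m\le C\sqrt T\,D$.

Because $\bar p$ is smooth, Lemmas 2 and 3(a) bound $\mathcal T\bar p$ in $X^{m+1}$. Thus $\|\mathcal T\bar p-\bar p\|_m\le C\sqrt T$ by (P3). For small $T$, $\mathcal T$ is a contraction of $\mathcal B$ into itself. At its fixed point, (14) gives $q_i=p_i$, so $p=p_{\rm out}$. ∎

**Theorem 3.** Let $\Omega=\mathbb T^n$, with position noise only and $p_*=1$. Assume (S). There are $\epsilon_0,\eta,C>0$ with the following property. If, for every type,
$$\|p_{0,i}-1\|_{C^{m_1+n+2}}+\sup_\omega\|V_i(\cdot,\omega)\|_{C^{m_1+n+2}}\le\epsilon\le\epsilon_0,$$
then there is a regular solution for all time, and
$$\|p_i(t)-1\|_{C^{m_1}}+|v^i(t)|\le C\epsilon e^{-\eta t}\qquad\text{almost surely.}$$

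*Proof.* Take $m=m_1$, and take $\eta<\min k_l^i$ as in Lemma 3(b). Consider inputs $p=1+q$, where $q$ has zero mean and $\|q\|_m\le\delta$, with $\epsilon\le\delta$ small. We call a quantity $O(\delta^j)$ if its norm is at most $C\delta^j$ and its Lipschitz constant in $q$ is at most $C\delta^{j-1}$.

At $q=0$ the damping vanishes and the law is linear in $v$. To first order in $(q,v)$, the recursion is $v_{l+1}-a_{l+1}=(L+k_l)(v_l-a_l)$, where $L$ shifts $v_j$ to $v_{j+1}$ and acts as $K$ on functions of $(x,t)$. Write $Q(z)=\prod(z+k_l)=\sum c_lz^l$. The exact law therefore has the form
$$\sum_{l=0}^{r-1}c_lv_{l+1}=U,\qquad U=(\sigma-\alpha)Q(K)\nabla q+\sum_\beta U_\beta v^\beta. \tag{15}$$
The last sum is finite. In $X^{m-2r+1}$, each $U_\beta$ is $O(\delta)$ and $U_0$ is $O(\delta^2)$.

Along a trajectory, (15) reads $Q(d/dt)v_1=U$. While $|v|\le1$, both $U$ and its gradient in $(x,v)$ are bounded by $C\delta e^{-\eta t}$. Hence $|v(t)|\le C\delta e^{-\eta t}$ for all $t$.

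For two inputs at distance $D$, use the same data and noise, and put $\Theta=\sup_{t\le T}e^{\eta t}|v-v'|$. Then $|x-x'|\le\Theta/\eta$ and $\Theta\le C(D+\delta\Theta)$. Thus $\Theta\le CD$, uniformly in $T$.

It follows that, in $X^{m_0-1}$, the moment $M[v^\beta]$ is $O(\delta)$ for $|\beta|=1$ and $O(\delta^2)$ for $|\beta|\ge2$. By (P2), $p_i-1$ is also $O(\delta)$ there.

We now run the induction of Lemma 2 twice. First apply it to $p_i-1$ and all $M[v^\beta]$ with $|\beta|\ge1$. This shows that they are $O(\delta)$ in the spaces of Lemma 2(a).

Then apply it to the moments with $|\beta|\ge2$. For these, the right side of (4) contains only moments of degree at least two and products of an $O(\delta)$ coefficient with a moment of positive degree. Their initial values are at most $C\epsilon^2$ and do not depend on $q$. These moments are therefore $O(\delta^2)$ in the same spaces. In particular, so is each $\Pi_j$.

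Multiply (5) by $c_l$, sum over $l$, and use (15). We obtain
$$HQ_i(H)(p_i-1)-(\alpha-\sigma)\Delta Q_i(K)q=N_i(q),$$
where $N_i$ has zero mean and is $O(\delta^2)$ in $X^{m-2r_i}$. The data $H^l(p_i-1)(0)$ have zero mean, have size at most $C\epsilon$, and do not depend on $q$.

Solve the full system with these right sides and data, and put $\mathcal Tq=\sum w_iq_i$. By Lemma 3(b), there is $C_1\ge1$ such that $\|\mathcal Tq\|_m\le C_1(\epsilon+\delta^2)$ and $\mathcal T$ has Lipschitz constant at most $C_1\delta$. With $\delta=2C_1\epsilon$ and $\epsilon$ small, $\mathcal T$ has a fixed point. There $q_i$ and $p_i-1$ solve the same scalar equation with the same data, so they agree. Thus $1+q$ is the true density. ∎

**Remark 3.** The reversed sign is the one in Nelson's backward stochastic derivative [10]. The reversed law gives up the individual Lyapunov inequality of [1]. Theorems 2 and 3 show that it restores existence and local stability for every gain, but we make no claim about its global behavior.

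### E. The admissible gains

**Theorem 4.**

(a) If all lengths equal $r$, then $\chi_\rho$ is Hurwitz for $0<\rho<\rho_r$ and unstable for $\rho>\rho_r$, where
$$\rho_r=\begin{cases}2,&r\text{ even},\\[2pt]1+\sec\dfrac{\pi}{2r-1},&r\text{ odd}.\end{cases}$$
For $r=2,3$, no $\rho>\rho_r$ belongs to $\mathcal E$.

(b) If $\rho>2^R-R$, then $\chi_\rho$ is unstable for every population with lengths in $\{2,\dots,R\}$.

(c) If $0<\rho<2^R-R$, then $\chi_\rho$ is Hurwitz for some such population.

*Proof.* By (10), every population is Hurwitz for $0<\rho<2$.

(a) Let $\gamma>0$. The roots satisfy $\gamma=-(z+1)^r/(z-1)^{r-1}$. At $z=\mathrm i\tan\theta$, with $|\theta|<\pi/2$, this becomes
$$\gamma=(-1)^re^{\mathrm i(2r-1)\theta}\sec\theta.$$
The smallest positive value is $1$ for even $r$ and $\sec(\pi/(2r-1))$ for odd $r$. For $r=2,3$ it is the only positive value. At every imaginary root,
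$$\operatorname{Re}\Big(\frac1\gamma\frac{d\gamma}{dz}\Big)=\operatorname{Re}\Big(\frac r{z+1}-\frac{r-1}{z-1}\Big)=(2r-1)\cos^2\theta>0.$$
Thus roots cross the imaginary axis only from left to right as $\gamma$ increases.

(b) Since $2^R-R$ increases with $R$, we may assume that length $R$ occurs. From (3),
$$\chi_\rho(z)=z^R+(R+\rho-1)z^{R-1}+\cdots,\qquad\chi_\rho(1)=2^R.$$
A real monic polynomial with no root in the open right half-plane has nonnegative coefficients. Its first two coefficients then give $R+\rho\le2^R$.

(c) We may assume $\rho>1$. Put $\zeta=(z-1)/(z+1)$, and let $w_r$ be the fraction of length $r$. Then
$$\frac{\chi_\rho(z)}{(z+1)^R}=1+\frac\gamma2(1-\zeta)\sum_{r=2}^Rw_r\zeta^{r-1}. \tag{16}$$
It suffices to make this polynomial nonzero on $|\zeta|\le1$. For $0<\lambda<1$, define
$$Z(\zeta)=(1-c\zeta)(1+\lambda\zeta)^{R-1}=\sum_{j=0}^RZ_j\zeta^j,\qquad c=1-(1+\lambda)^{1-R}.$$
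It has no zero in the closed unit disc, and $Z(0)=Z(1)=1$. Moreover,
$$-2Z'(1)=2\Big[(1+\lambda)^{R-1}-1-\frac{(R-1)\lambda}{1+\lambda}\Big].$$
This expression tends to $0$ as $\lambda\to0$ and to $2^R-R-1$ as $\lambda\to1$. Choose $\lambda$ so that it equals $\gamma$, and set
$$w_r=\frac2\gamma(Z_1+\dots+Z_{r-1}),\qquad2\le r\le R.$$
Then (16) equals $Z$. Differentiating at $\zeta=1$ shows that $\sum w_r=1$.

For $1\le j\le R$, the coefficient $Z_j$ has the sign of $\lambda(R-j)/j-c$, which decreases with $j$. The partial sums $Z_1+\dots+Z_j$ therefore first increase and then decrease to zero. Hence all $w_r\ge0$, and $w_R=-2Z_R/\gamma>0$. ∎

Extremal polynomials with clustered roots also occur in other problems of root optimization under an affine constraint [11].

## V. Density control of a mixed fleet

Consider vehicles on $\mathbb T^n$ with position noise only. Some are controlled through acceleration ($r=2$) and the others through jerk ($r=3$). For a well-mixed fleet in the proportion $5:3$,
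$$\chi_\rho(z)=z^3+(2+\rho)z^2+\tfrac34(5-\rho)z+\tfrac14(5-\rho).$$
By the Routh criterion, this is Hurwitz exactly for $0<\rho<5$ among positive ratios.

| Fleet | Hurwitz range |
|---|---|
| Acceleration control only | $0<\alpha<2\sigma$ |
| Jerk control only | $0<\alpha<\sqrt5\,\sigma$ |
| Proportion $5:3$ | $0<\alpha<5\sigma$ |

For $\sqrt5\,\sigma<\alpha<5\sigma$, neither kind of vehicle alone has a regular closed-loop solution for generic data. The mixed fleet has one for every smooth positive initial density. With small tracking gains, it also locally stabilizes the uniform target. Since $2^3-3=5$, no other proportion does better.

**Remark 4.** The simulation in [1] uses a kernel density estimate, to which Theorem 1 does not apply. Smoothing does not by itself remove the linear instability. For two stages and the uniform target, a Gaussian kernel of bandwidth $h$ replaces $\gamma$ in (10) by $\gamma e^{-h^2|\xi|^2/2}$. Comparing $z=0$ with $z\to+\infty$ gives a growing mode whenever
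$$\gamma e^{-h^2|\xi|^2/2}\big(\sigma|\xi|^2-k\big)>\sigma|\xi|^2+k.$$
For $\rho>2$, take $|\xi|$ to be a small multiple of $1/h$. Linear stability for small $h$ then requires $k\ge c(\rho)\sigma/h^2$, with $c(\rho)>0$.

## VI. Conclusion

Under constant isotropic position noise, the density gain of backstepping density control is limited by the noise level and by the lengths of the chains. Tracking gains cannot move this limit. On the torus with position noise only, mixing lengths raises it from at most $\sqrt5$ to a supremum of exactly $2^R-R$, and reversing the Itô correction removes it. The critical and exceptional ratios, weak solutions above the limit, anisotropic noise and finite populations remain to be studied.
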